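# Strategyproof Peer Assessment via Partitioning: Instance-Wise Guarantees Beyond the Worst-Case Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive peer assessment can be made strategyproof by dividing the participants into two subsets that evaluate each other, at some cost in evaluator expertise. Suppose each of $n$ agents submits one work and evaluates $k$ others. Dhull, Jecmen, Kothari and Shah identified $\frac{k+1}{2k+1}$ as the worst-case fraction of expertise that can be retained. This fraction tends to $1/2$, and they asked for algorithms that compete with the best partition of each instance.

For every fixed $k$, we give a randomized polynomial-time algorithm whose expected ratio to the best partition exceeds both $\frac{k+1}{2k+1}$ and $3/5$. For large fixed $k$ the ratio exceeds $0.637$. Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no constant above $2/3$ is attainable for large $k$. For all even $n\ge 4k+400$, our algorithm also retains the worst-case fraction, with exact loads and without the earlier divisibility assumption. We show that this last guarantee needs some lower bound on $n$.

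## 1 Introduction

Students, researchers and employees are often asked to judge work that competes with their own. A low score for a rival can then benefit the evaluator, and experiments show that people respond to this incentive [3]. The usual remedy is partitioning [1]. The agents are divided into two subsets, each subset evaluates the other, and outcomes are decided separately within each subset.

A partition may forbid the evaluators best suited to a submission. Xu et al. [18] measured this loss on conference data. Dhull, Jecmen, Kothari and Shah [4], whose work is the closest to ours, analyzed it theoretically. Their main theorem concerns a constant load $k$ and a number of agents divisible by $2k+2$. It states that a fraction
$$c_k=\frac{k+1}{2k+1}$$
of the unconstrained optimal expertise can be retained in polynomial time. They also show that $c_k$ cannot be increased, and that finding the best partition is NP-hard for $k\ge2$.

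Later work on weighted bisections strengthens the combinatorial step of that theorem. Gerke, Gutin, Yeo and Zhou [6] show that every graph of maximum degree $2k$ has a bisection carrying a $c_k$ fraction of its weight. They recently obtained the sharp bound for odd degrees as well [7].

These bounds are dictated by instances on which every partition is poor. On an instance where some partition loses nothing, they still promise little more than one half. This leads to a question posed in [4]: *how close can an efficient algorithm come to the best partition of the given instance?* To our knowledge, no ratio better than $c_k$ was known.

Our **main contributions**, all in the two-subset, one-submission-per-agent model of [4], are as follows.

1. For every fixed $k$, we give a randomized polynomial-time algorithm whose expected instance-wise ratio is strictly larger than $c_k$. The ratio is always above $3/5$, and is above $0.637$ for large $k$.
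2. For all even $n\ge4k+400$, the same algorithm always retains a $c_k$ fraction of the unconstrained optimum. This needs no further divisibility condition, and the expected time is polynomial in both $n$ and $k$.
3. For every $\varepsilon>0$ and all sufficiently large fixed $k$, the ratio $2/3+\varepsilon$ is unattainable unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This assumes the Unique Games Conjecture, of which a recent preprint gives a proof [16].

Two points distinguish our approach from that of [4]. First, partitioning a single optimal assignment ignores the other pairs that could replace a lost pair. We therefore compute two assignments jointly and discount the pairs that they share. Unshared pairs substitute for one another under a random partition, and shared pairs are handled by a Max-Bisection algorithm. Second, the proof in [4] takes for granted that the surviving pairs extend to an assignment with exact loads. This can fail, and the stated bound is false for $n=6$ and $k=2$. We give a sufficient condition for the extension.

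We borrow several ideas. Splitting the edges of a matching obtained from Vizing's theorem comes from [6]. Assignments with larger loads were used to analyze random reviewer splits in [9], and concave objectives were used to spread out reviewer assignments in [19]. Our use of a modified objective is in the spirit of non-oblivious local search [10]. The case $k=1$ adapts a technique for Max TSP [8], and the hardness proof extends the Max-Cut reduction of [12].

## 2 Background and Problem Formulation

### 2.1 Preliminaries

There are $n=2m$ agents, indexed by $[n]$, and agent $i$ is the author of submission $i$. A rational matrix $S=(s_{ij})\in[0,1]^{n\times n}$ gives the *similarity*, or expertise, of agent $i$ for submission $j$. A *pair* is an ordered pair $(i,j)$ with $i\ne j$. It lies in row $i$ and column $j$.

For a set $F$ of pairs, write $s(F)=\sum_{(i,j)\in F}s_{ij}$. For a matrix $y$, write $s(y)=\sum_{i,j}s_{ij}y_{ij}$. Let $x_+=\max(x,0)$.

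### 2.2 Assignments

Fix a load $1\le k\le m$. An *assignment* is a set of pairs with exactly $k$ pairs in every row and every column. Let $\mathcal M^*$ be an assignment of maximum similarity, and let $\mathsf{Opt}=s(\mathcal M^*)$. It can be computed by min-cost flow.

A *partial assignment* is a matrix $y\in[0,1]^{n\times n}$ with zero diagonal whose row and column sums are at most $k$. We identify a set of pairs with its indicator matrix.

### 2.3 Strategyproofness via Partitioning

By a *partition* we mean a division $(\mathcal A_1,\mathcal A_2)$ of the agents into two subsets of size $m$. A pair *crosses* it if its two indices lie in different subsets. A partial assignment *respects* it if it is supported on crossing pairs.

**Definition 1** ([4])**.** An assignment is *strategyproof-via-partitioning* if it respects some partition.

Equal sizes are no restriction, since the loads force them. For a given partition, the best assignment respecting it is again found by min-cost flow. We call its similarity the *value* of the partition.

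### 2.4 Evaluation Metric

Let $\mathsf{SP}\le\mathsf{Opt}$ be the largest value of a partition. An algorithm has *instance-wise ratio* $\rho$ if, on every input, it returns a strategyproof-via-partitioning assignment with expected similarity at least $\rho\,\mathsf{SP}$.

## 3 Theoretical Results

Put $\alpha=0.8776$ and $\beta_k=\binom{2k}{k}4^{-k}$, and define
$$\rho_1=\frac{13}{19},\qquad \rho_k=\frac{\alpha(1-\beta_k)}{\alpha+1-\beta_k-c_k}\quad(k\ge2).$$

**Theorem 1.** *There is a randomized algorithm that, given $S$ and $k$ with $n\ge 2k$ even, runs in expected polynomial time and returns a strategyproof-via-partitioning assignment $\mathcal M$ such that:*

*(a) $\mathbb E[s(\mathcal M)]\ge\left(1-\frac{2k}{n}\right)\rho_k\,\mathsf{SP}$;*

*(b) if $n\ge4k+400$ or $k=1$, then always $s(\mathcal M)\ge c_k\,\mathsf{Opt}$.*

*Moreover, $\rho_k>\max\{c_k,3/5\}$ for all $k$, and $\rho_k\to\frac{2\alpha}{2\alpha+1}>0.637$ as $k\to\infty$.*

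For fixed $k$ and $\varepsilon>0$, we can enumerate all partitions when $n<2k/\varepsilon$. This gives instance-wise ratio $\rho_k-\varepsilon$ for every even $n\ge2k$. The table shows the constants, truncated to three decimals.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $c_k$ | .666 | .600 | .571 | .555 | .545 | .523 | .500 |
| $\rho_k$ | .684 | .607 | .607 | .608 | .609 | .613 | .637 |

We prove part (b) in Section 3.2 and part (a) in Sections 3.3 and 3.4. The algorithm of Theorem 1 returns the best output of the applicable algorithms in those sections. The numerical claims are checked in Appendix A.

### 3.1 Completing Partial Assignments

We first show that part (b) needs a lower bound on $n$, even when $2k+2$ divides $n$ as in [4, Theorem 4].

**Proposition 1.** *For $n=6$ and $k=2$, there are similarities with $\mathsf{SP}\le\frac7{12}\mathsf{Opt}<c_2\,\mathsf{Opt}$.*

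*Proof.* Form three groups $G_0,G_1,G_2$ of two agents each. Give similarity $1$ to the pairs in $G_t\times G_{t+1}$, with indices modulo $3$, and $0$ to all others. Then $\mathsf{Opt}=12$.

If a partition splits every group, only six of these pairs cross. Otherwise each subset contains a whole group, and eight pairs cross. Four of the eight form $G_t\times G_{t+1}$ for the two whole groups. The third agent on the side of $G_t$ must evaluate two of the three opposite submissions, and hence one from $G_{t+1}$. That submission cannot also receive both agents of $G_t$. So at most seven similarity-$1$ pairs are assigned. ∎

The obstruction disappears when enough capacity is unused.

**Lemma 1.** *Let $y$ be a partial assignment respecting a partition.*

*(a) If the entries of $y$ total at most $km-k^2$ on each of $\mathcal A_1\times\mathcal A_2$ and $\mathcal A_2\times\mathcal A_1$, then the partition has value at least $s(y)$.*

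*(b) In all cases, the partition has value at least $(1-2k/n)\,s(y)$.*

*Proof.* Part (b) follows by applying (a) to $(1-k/m)y$.

For (a), consider one of the two $m\times m$ blocks, and let $Y$ be its total. Build a network with a node for each row and each column. Join the source to each row, and each column to the sink, with capacity $k$ minus the corresponding sum of $y$. Join row $i$ to column $j$ with capacity $1-y_{ij}$.

Consider a cut with row set $P$ on the sink side and column set $Q$ on the source side. Put $u=m-|P|$ and $v=m-|Q|$, and let $y(P,Q)$ be the total of $y$ on $P\times Q$. The capacity of the cut is
$$k|P|+k|Q|+uv-Y-y(P,Q).$$
This is at least $km-Y$ exactly when
$$y(P,Q)\le km-k^2+(k-u)(k-v).$$
If $u,v\le k$, the inequality follows from the hypothesis. If $u\ge k$, its right side equals $k|P|+v(u-k)\ge k|P|\ge y(P,Q)$. The case $v\ge k$ is symmetric.

Hence there is a flow of value $km-Y$. Adding it to $y$ makes all row and column sums equal to $k$ and keeps the entries in $[0,1]$. Such matrices form an integral polytope and similarities are nonnegative, so (a) follows. ∎

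### 3.2 Pairing Algorithm

Let $F$ be a set of pairs with at most $k$ in each row and column. Let $G_F$ be the simple graph on $[n]$ with an edge $\{i,j\}$ whenever $(i,j)\in F$. Its maximum degree is at most $2k$. By Vizing's theorem, its edges can be divided in polynomial time into $2k+1$ matchings, some possibly empty [14]. We call these the *color classes* of $F$.

To *split* a color class, extend it by any fixed rule to a division of all agents into $m$ *couples*. Independently for each couple, put a uniformly random member in $\mathcal A_1$ and the other in $\mathcal A_2$. A pair within a couple always crosses, and any other pair crosses with probability $1/2$. This is the construction of [6].

> **Algorithm 1: Pairing** ($k\ge2$, $n\ge4k+400$)
> 1. Compute $\mathcal M^*$ and the color class of $\mathcal M^*$ whose pairs have the largest total similarity.
> 2. Split this class repeatedly, until the crossing pairs of $\mathcal M^*$ have similarity at least $c_k\mathsf{Opt}$ and number at most $2km-2k^2$.
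> 3. Return the best assignment respecting the resulting partition.

To meet both conditions of Step 2 together, we use the following result.

**Theorem 2** (Veraar [17, Proposition 3.2])**.** *For independent uniform signs $\xi_p\in\{-1,1\}$ and real numbers $a_{pq}$, we have $\mathbb P\left[\sum_{p<q}a_{pq}\xi_p\xi_q\ge0\right]>0.03$.*

**Theorem 3.** *For $k\ge2$ and even $n\ge4k+400$, Algorithm 1 runs in expected polynomial time and returns similarity at least $c_k\mathsf{Opt}$.*

*Proof.* Let $W$ be the similarity, and $K$ the number, of crossing pairs of $\mathcal M^*$ in one trial. Encode the choice for couple $p$ by a sign $\xi_p$. Both $W-\mathbb EW$ and $K-\mathbb EK$ have the form in Theorem 2. Since
$$\mathbb EW\ge\tfrac12\mathsf{Opt}+\tfrac1{2(2k+1)}\mathsf{Opt}=c_k\mathsf{Opt},$$
the first condition holds with probability greater than $0.03$.

At most $2m$ of the $2km$ pairs of $\mathcal M^*$ lie within couples, so $\mathbb EK\le m(k+1)$. Suppose $n_{pq}$ pairs of $\mathcal M^*$ join couples $p$ and $q$. Each contributes $\pm\frac12$ to the coefficient of $\xi_p\xi_q$ in $K$, and at most four contribute with each sign. The square of this coefficient is therefore at most $\frac14\min(4,n_{pq})^2\le n_{pq}$. Hence $\operatorname{Var}K\le2km$.

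Write $m=2k+d$, where $d\ge200$. As $k\ge2$,
$$\operatorname{Var}K\le k^2(d+4),\qquad 2km-2k^2-\mathbb EK\ge d(k-1)-2k\ge\tfrac k2(d-4).$$
By Chebyshev's inequality, the second condition fails with probability at most $4(d+4)/(d-4)^2<0.022$. Each trial thus succeeds with probability greater than $0.008$.

Viewed as a directed graph, $\mathcal M^*$ has equal in- and out-degrees. So exactly $K/2$ of its pairs cross in each direction, and after a successful trial Lemma 1(a) applies. ∎

For $k=1$ every matching between the two subsets extends to a perfect one, and the cycle-breaking algorithm of [4, Theorem 2] gives $\frac23\mathsf{Opt}$ for all even $n$. This completes Theorem 1(b).

### 3.3 Discounting Algorithm

We now turn to the instance-wise guarantee for $k\ge2$. A *bisection* of a weighted graph divides its vertices into two equal parts. Its weight is the total weight of the edges between the parts.

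**Theorem 4** (Austrin, Benabbas and Georgiou [2, Theorem 1.1])**.** *Given a graph of even order with nonnegative edge weights, a randomized polynomial-time algorithm finds a bisection whose expected weight is at least $\alpha=0.8776$ times the maximum.*

Set $\gamma=c_k/(1-\beta_k)$. Since $c_k\le3/5$ and $\beta_k\le3/8$, we have $0<\gamma<1$. The algorithm doubles the loads and allows each pair to be used twice, with the second use discounted by the factor $\gamma$.

> **Algorithm 2: Discounting** ($k\ge2$)
> 1. Among matrices $z\in\{0,1,2\}^{n\times n}$ with zero diagonal and all row and column sums $2k$, maximize $s(E_1)+(1+\gamma)s(E_2)$. Here $E_t$ is the set of pairs with $z_{ij}=t$.
> 2. Obtain a first partition by splitting a uniformly random color class of $E_2$.
> 3. Obtain a second partition from Theorem 4, giving edge $\{i,j\}$ the weight $(s_{ij}z_{ij}+s_{ji}z_{ji})/2$.
> 4. Return the best assignment that respects one of the two partitions.

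Step 1 is a min-cost flow problem. Row $i$ is joined to column $j\ne i$ by two unit-capacity arcs, with profits $s_{ij}$ and $\gamma s_{ij}$. Call the pairs of $E_1$ *single* and those of $E_2$ *double*. A row or column with $h$ double pairs has $h\le k$ and contains $2(k-h)$ single pairs.

Let $B$ be the maximum bisection weight in Step 3, and let
$$\Phi=\tfrac12s(E_1)+\gamma\,s(E_2).$$
These two quantities bound the best strategyproof assignment, even though that assignment may use pairs outside $E_1\cup E_2$.

**Lemma 2.** $\mathsf{SP}\le\Phi+(1-\gamma)B$.

*Proof.* By integrality of flows, $z$ maximizes
$$\sum_{i,j}s_{ij}\big(\min(z_{ij},1)+\gamma(z_{ij}-1)_+\big)$$
over all real matrices with entries in $[0,2]$, zero diagonal, and row and column sums $2k$. Let $\mathcal M$ attain $\mathsf{SP}$. Twice its indicator matrix is feasible, so the one-sided derivative of the objective from $z$ toward that matrix is nonpositive. This says
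$$2s(\mathcal M\cap E_0)+\gamma s(\mathcal M\cap E_1)\le s(E_1\setminus\mathcal M)+2\gamma s(E_2\setminus\mathcal M).$$
Add $(2-\gamma)s(\mathcal M\cap E_1)+2s(\mathcal M\cap E_2)$ to both sides and divide by two. We obtain
$$s(\mathcal M)\le\Phi+(1-\gamma)\sum_{(i,j)\in\mathcal M}\frac{s_{ij}z_{ij}}2.$$
All pairs of $\mathcal M$ cross one partition, so the last sum is at most $B$. ∎

The first partition keeps about half of the single pairs, but it may overload some rows and columns. To bound the overload, let $X_N$ be a binomial variable with parameters $N$ and $1/2$, and put $\psi(N)=\mathbb E(X_N-k)_+$.

**Lemma 3.** *For integers $0\le h\le k$ and $0\le g\le2(k-h)$,*
$$\Big(1+\frac h{2k+1}\Big)\psi(h+g)\le\frac{\beta_k}4\,g.$$

The proof is a calculation, given in Appendix A.

**Lemma 4.** *There is a random partial assignment respecting the first partition whose expected similarity is at least $(1-\beta_k)\Phi$.*

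*Proof.* Call a double pair *selected* if its edge lies in the chosen color class. Declare pairs of $E_1\cup E_2$ *active* as follows.

- Selected pairs are active.
- Any other pair within a couple is active according to its own independent fair coin.
- Each remaining pair is active if it crosses.

All active pairs cross. A single pair is active with probability $1/2$. A double pair is active with probability $\frac1{2k+1}+\frac{2k}{2k+1}\cdot\frac12=c_k$.

In each row or column with $k+e$ active pairs, where $e>0$, mark the $e$ active single pairs of least similarity. There are enough of them, because at most $k$ pairs in the row or column are double. The active pairs that receive no mark form a partial assignment.

Fix a row with $h$ double pairs and a threshold $t\ge0$. Let $g(t)$ be the number of single pairs in the row with similarity above $t$. Let $L$ count the active pairs among these $N=h+g(t)$ double and single pairs. The row marks exactly $(L-k)_+$ pairs of similarity above $t$.

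Condition on the color class and on the subset containing the row's agent. The activity indicators of the unselected pairs in the row are then fair coins. They are independent, except that two pairs whose column indices form a couple have complementary indicators. By Jensen's inequality, replacing two complementary coins by independent ones cannot decrease $\mathbb E(L-k)_+$.

If the row has no selected pair, the conditional expectation is therefore at most $\psi(N)$. Otherwise the row has exactly one selected pair, and the conditional expectation is at most $\mathbb E(1+X_{N-1}-k)_+\le2\psi(N)$. The second case has probability $h/(2k+1)$. Lemma 3 now gives $\mathbb E(L-k)_+\le\beta_k\,g(t)/4$.

Integrating over $t$, the expected similarity marked by the row is at most $\beta_k/4$ times the similarity of its single pairs. The same holds for columns. The expected similarity that remains is thus at least
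$$\tfrac12s(E_1)+c_k\,s(E_2)-2\cdot\tfrac{\beta_k}4s(E_1)=(1-\beta_k)\Phi.\qquad∎$$

**Theorem 5.** *For $k\ge2$ and even $n\ge2k$, Algorithm 2 runs in polynomial time and returns expected similarity at least $(1-2k/n)\rho_k\,\mathsf{SP}$.*

*Proof.* We may assume $n>2k$. Write the expected similarity of the output as $(1-2k/n)Z$. Lemmas 1(b) and 4 give $Z\ge(1-\beta_k)\Phi$.

The restriction of $z/2$ to the pairs crossing the second partition is a partial assignment. Its similarity equals the weight of that bisection. So Lemma 1(b) and Theorem 4 give $Z\ge\alpha B$. By Lemma 2,
$$\mathsf{SP}\le\Big(\frac1{1-\beta_k}+\frac{1-\gamma}\alpha\Big)Z=\frac Z{\rho_k}.\qquad∎$$

The proof works for any Max-Bisection algorithm, with its ratio in place of $\alpha$, and the resulting $\rho_k$ exceeds $c_k$ whenever that ratio does. This is useful because the running time in [2] is a polynomial of very high degree. The simpler $0.651$-approximation of [5] already gives an improvement for every fixed $k\ge2$.

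### 3.4 Relinking Algorithm

When $k=1$, the assignment $\mathcal M^*$ is a union of disjoint directed cycles. We break them at random and reconnect the pieces, following an idea of Hassin and Rubinstein [8].

Call a set of pairs *even* if it forms vertex-disjoint directed paths and even cycles, where cycles of length two are allowed. Every even set extends to a strategyproof-via-partitioning assignment. To see this, color each component alternately, treating isolated agents as paths. The number of paths with an odd number of agents is even, so the two colors can be balanced. In each direction the pairs then form a matching, which extends to a perfect matching.

Put $q_2=1/3$ and $q_\ell=\frac{\ell-3}{3(\ell-1)}$ for $\ell\ge3$.

> **Algorithm 3: Relinking** ($k=1$)
> 1. On the agents of each 3-cycle of $\mathcal M^*$, find a best even set. Let $F_1$ be the union of these sets.
> 2. Treat the cycles of $\mathcal M^*$ independently. *Dissolve* a cycle of length $\ell$, deleting all its pairs, with probability $q_\ell$. If it is not dissolved and $\ell\ge3$, delete one uniformly random pair of it.
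> 3. Call $(i,j)$ *available* if row $i$ and column $j$ are now empty, and $i,j$ lie on different cycles of $\mathcal M^*$ or on one dissolved cycle. Add a maximum-similarity set of available pairs with at most one in each row and column.
> 4. From each odd cycle of the result, remove an added pair of least similarity. Call the remaining set $F_2$.
> 5. Extend the better of $F_1$ and $F_2$ as above, and return it.

**Theorem 6.** *For $k=1$ and even $n$, Algorithm 3 runs in polynomial time and returns expected similarity at least $\frac{12}{19}\mathsf{Opt}+\frac1{19}\mathsf{SP}\ge\frac{13}{19}\mathsf{SP}$.*

*Proof.* Take an assignment attaining $\mathsf{SP}$. Let $I$ be the similarity of its pairs that have both indices on one 3-cycle of $\mathcal M^*$. Then $s(F_1)\ge I$.

Step 2 deletes each pair of $\mathcal M^*$ with probability exactly $1/3$. A pair joining different cycles is therefore available with probability $1/9$. A pair within a cycle of length $\ell\ne3$ is available with probability $q_\ell\ge1/9$. So Step 3 adds expected similarity at least $(\mathsf{SP}-I)/9$.

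No odd cycle of $\mathcal M^*$ survives Step 2, so every odd cycle after Step 3 contains an added pair. It then contains at least two. Indeed, an added pair that leaves a cycle of $\mathcal M^*$ needs another added pair to return, and an added pair inside a dissolved cycle is followed by another added pair. Thus $F_2$ is even and keeps at least half of the added similarity:
$$\mathbb E[s(F_2)]\ge\tfrac23\mathsf{Opt}+\tfrac1{18}(\mathsf{SP}-I).$$
The better of the two sets has similarity at least $\frac1{19}s(F_1)+\frac{18}{19}s(F_2)$, which gives the claim. ∎

### 3.5 Hardness

With an exact Max-Bisection algorithm, the limit $2\alpha/(2\alpha+1)$ in Theorem 1 would be $2/3$. The next result shows that this number is a barrier for all efficient algorithms.

**Theorem 7.** *Assume the Unique Games Conjecture. Let $1/\varepsilon\ge10$ be an integer, and fix $k\ge22\varepsilon^{-4}$. For instances with $\mathsf{Opt}\le\frac32+\varepsilon$, it is NP-hard under randomized reductions to distinguish*
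$$\mathsf{SP}\ge\tfrac32-6\varepsilon\qquad\text{from}\qquad\mathsf{SP}\le1+4\varepsilon.$$
*Consequently, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm has instance-wise ratio $\frac23+10\varepsilon$ for this $k$.*

*Proof Sketch.* Agents are copies of points of Boolean cubes, and there are two kinds of valuable pairs. *Test pairs* come from the Max-Cut test of [12]. They are worth $1$ in total and use little capacity. *Cube pairs* join neighboring points and are worth about $1/2$ if they fill the remaining capacity. A good labeling of the unique game collects nearly all of both amounts. If there is no good labeling, a partition that cuts test pairs worth $(1+q)/2$ is locally unbalanced. The loads then limit the cube pairs to about $(1-q)/2$. ∎

Appendix B contains the full proof. In the first case of the theorem strategyproofness is almost free, so the barrier applies even to such instances.

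## 4 Discussion

The worst-case price of partitioning tends to one half, but for every fixed load an efficient algorithm can recover more than three fifths of the best partition's value. Under the assumptions of Theorem 7, the best ratio for large fixed loads lies between $0.637$ and $2/3+o(1)$.

Several questions remain. First, we have not closed this gap. Second, the hardness result needs large loads, and considerably better ratios may be possible for $k\le3$. Third, we have not optimized the condition $n\ge4k+400$, and the exact worst-case price for small $n$ is open. Finally, our results are theoretical and assume one-to-one authorship. It would be useful to test discounting on conference data and to extend it to general authorship.

# Appendices

## A Proof of Lemma 3 and Bounds on $\rho_k$

Write $\beta=\beta_k$. We use the standard bound $\beta\le(3k+1)^{-1/2}$, which follows by induction from $\beta_{k+1}/\beta_k=(2k+1)/(2k+2)$.

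*Proof of Lemma 3.* The increments $\psi(N+1)-\psi(N)=\frac12\mathbb P[X_N\ge k]$ are nondecreasing, and $\psi(h)=0$. By convexity it suffices to treat $g=2(k-h)$ with $h<k$. That is, we must show
$$a_h:=\Big(1+\frac h{2k+1}\Big)\frac{\psi(2k-h)}{k-h}\le\frac\beta2.$$

The mean absolute deviation of $X_{2k}$ is $k\beta$. Hence $\psi(2k)=k\beta/2$ and $a_0=\beta/2$.

The increment formula gives $\psi(2k-1)=k\beta/2-1/4$. So $a_1\le\beta/2$ is equivalent to $(3k+1)\beta\le k+1$. This holds because $\sqrt{3k+1}\le k+1$.

Now let $1\le h\le k-2$ and $N=2k-h$. For $k+1\le j\le N$,
$$\mathbb P[X_{N-1}=j]=\frac{2(N-j)}N\,\mathbb P[X_N=j]\le\frac{2(k-h-1)}{2k-h}\,\mathbb P[X_N=j].$$
Multiplying by $j-k$ and summing bounds $\psi(N-1)$ in terms of $\psi(N)$. It follows that
$$a_{h+1}\le\Big(1+\frac1{2k+1+h}\Big)\Big(1-\frac h{2k-h}\Big)a_h\le\Big(1+\frac1{2k}\Big)\Big(1-\frac1{2k}\Big)a_h\le a_h.\qquad∎$$

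*The numerical claims in Theorem 1.* The case $k=1$ is immediate. For $k\ge2$,
$$\rho_k-c_k=\frac{(\alpha-c_k)(1-\beta-c_k)}{\alpha+1-\beta-c_k}>0.$$
Put $\delta=c_k-\frac12=\frac1{4k+2}$. The inequality $\rho_k>3/5$ is equivalent to
$$0.05104+0.6\,\delta>0.2776\,\beta.$$
By the AM–GM inequality, the left side is at least $0.349\sqrt\delta$. Since $\beta^2\le\frac1{3k+1}\le\frac{10}7\delta$, the right side is at most $0.332\sqrt\delta$. Finally, $\beta_k\to0$ and $c_k\to1/2$, so $\rho_k\to2\alpha/(2\alpha+1)>0.637$. ∎

## B Proof of Theorem 7

A *unique game* consists of a regular loopless multigraph on a vertex set $W$, a label set $[R]$, and a permutation $\pi$ of $[R]$ for each directed edge $(w,w')$. The reverse edge carries $\pi^{-1}$. A labeling $\Lambda:W\to[R]$ satisfies the edge if $\Lambda(w')=\pi(\Lambda(w))$.

We use the conjecture [11, 13] in its standard regular form. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases:

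- some labeling satisfies at least a $1-\zeta$ fraction of the edges;
- every labeling satisfies at most a $\zeta$ fraction.

The biregular bipartite form reduces to this one by copying vertices.

We also use hypercontractivity [15, Chapter 9]. For $0<\theta\le1$, $p=1+1/\theta$, and $g:\{-1,1\}^R\to\mathbb R$ with Fourier coefficients $\hat g(U)$,
$$\big(\mathbb E|g|^p\big)^{2/p}\le\sum_{U\subseteq[R]}\theta^{-|U|}\hat g(U)^2.\tag{1}$$

**Parameters.** Set
$$\theta=1-2\varepsilon,\quad p=1+\frac1\theta,\quad C=\frac1{1-\theta},\quad D=\varepsilon^{-2},\quad\Delta=20\varepsilon^{-3},\quad t=k-\Delta.$$
Then $p>2$ and $k/t\le1+\varepsilon$. Choose $0<\zeta\le\varepsilon$ so small that
$$C\zeta^{(p-2)/4}+4C^2\sqrt\zeta\le\varepsilon^{p+1}.\tag{2}$$

**Construction.** Let $V=W\times\{-1,1\}^R$. Create $t$ agents at each point of $V$, so that $n=t|V|$ is even. By taking disjoint copies of the game, we may assume $n\ge2k/\varepsilon$. For $v=(w,x)$, let $v^r$ be the point obtained by negating $x_r$.

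For every $v$ and $r$, each pair from an agent at $v$ to an agent at $v^r$ is a *cube pair*. It has similarity $1/(2tn)$.

A *test* is sampled as follows.

1. Choose a uniform directed edge $(w,w')$, with permutation $\pi$, and a uniform $x\in\{-1,1\}^R$.
2. Independently for each $r$, set $x'_{\pi(r)}=-x_r$ with probability $1-\varepsilon$, and $x'_{\pi(r)}=x_r$ otherwise.
3. Output the pair from a uniform agent at $v=(w,x)$ to an independent uniform agent at $v'=(w',x')$.

Sample $Dn$ independent tests. Each adds $1/(Dn)$ to the similarity of its pair. These are not cube pairs, because $w\ne w'$. All other similarities are zero. Thus $S\in[0,1]^{n\times n}$ and $\mathsf{Opt}\le1+k/(2t)\le\frac32+\varepsilon$.

With probability at least $0.8$, the sample has both of the following properties.

- **(i)** For every partition, the fraction of sampled tests that cross is within $\varepsilon$ of the probability that a test crosses.
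- **(ii)** At most an $\varepsilon$ fraction of the sampled tests are *crowded*. A test is crowded if it shares its row with at least $\Delta$ others, or its column with at least $\Delta$ others.

Indeed, by Hoeffding's inequality and a union bound, (i) fails with probability at most $2^{n+1}e^{-2n}<0.1$. By regularity, the row and the column of a test are each uniform. Markov's inequality then shows that a given test is crowded with probability at most $2D/\Delta=\varepsilon/10$. A second application shows that (ii) fails with probability at most $0.1$. We assume both properties from now on.

**Completeness.** Suppose $\Lambda$ satisfies at least a $1-\zeta$ fraction of the edges. Place the agents at $(w,x)$ according to the sign $x_{\Lambda(w)}$. The two subsets have equal size.

A test crosses with probability at least $1-2\varepsilon$. By (i) and (ii), the crossing tests that are not crowded contribute similarity at least $1-4\varepsilon$. They occupy at most $\Delta$ pairs in each row and column. Exactly $t$ cube pairs cross in each row and column, and together they contribute $1/2$. Since $t+\Delta=k$, all these pairs form a partial assignment. Lemma 1(b) gives
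$$\mathsf{SP}\ge(1-\varepsilon)\left(\tfrac32-4\varepsilon\right)\ge\tfrac32-6\varepsilon.$$

**Soundness.** Suppose every labeling satisfies at most a $\zeta$ fraction of the edges. Let $\mathcal M$ be an assignment respecting a partition, which we encode by signs $\sigma_i\in\{-1,1\}$. Let $f(v)$ be the average sign of the agents at $v$. With $(v,v')$ distributed as in a test, define
$$b(v)=-\mathbb E[f(v')\mid v],\qquad q=\mathbb E_v[f(v)b(v)],\qquad L_rb(v)=\frac{b(v)-b(v^r)}2.$$
The values of $f$, $b$ and $q$ lie in $[-1,1]$. A test crosses with probability $(1+q)/2$. By (i), the test pairs of $\mathcal M$ have similarity at most
$$\frac{1+q}2+\varepsilon.\tag{3}$$

To bound the cube pairs, we show that $b$ rarely changes much between neighboring points.

**Lemma 5.** *At most $\varepsilon|V|$ choices of $(v,r)\in V\times[R]$ satisfy $|L_rb(v)|>\varepsilon$.*

*Proof.* Let $f_w$ and $b_w$ be the restrictions of $f$ and $b$ to the cube of $w$. Write $\mathbb E_{w'}$ for the average over edges $(w,w')$ leaving $w$, with $\pi$ the permutation of the edge. Define
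$$I_r(w)=\sum_{U\ni r}\theta^{|U|}\hat f_w(U)^2,\qquad J_r(w)=\mathbb E_{w'}\,I_{\pi(r)}(w').$$
These numbers lie in $[0,1]$. Since $d\theta^d\le C$ for all integers $d\ge0$, Parseval's identity gives $\sum_rI_r(w)\le C$ and $\sum_rJ_r(w)\le C$.

Label the vertices independently, giving $w$ the label $r$ with probability at least $(I_r(w)+J_r(w))/(2C)$. The expected fraction of satisfied edges is at least
$$\frac1{4C^2}\,\mathbb E_w\mathbb E_{w'}\sum_rJ_r(w)I_{\pi(r)}(w')=\frac1{4C^2}\,\mathbb E_w\sum_rJ_r(w)^2.$$
Therefore $\mathbb E_w\sum_rJ_r(w)^2\le4C^2\zeta$.

By the definition of a test,
$$\hat b_w(U)=-(-\theta)^{|U|}\,\mathbb E_{w'}\hat f_{w'}(\pi(U)).$$
The operator $L_r$ keeps exactly the Fourier coefficients with $r\in U$. So (1) and Jensen's inequality give $\mathbb E_x|L_rb_w(x)|^p\le J_r(w)^{p/2}$.

For $J\in[0,1]$, separating the cases $J\le\sqrt\zeta$ and $J>\sqrt\zeta$ shows that $J^{p/2}\le\zeta^{(p-2)/4}J+J^2/\sqrt\zeta$. With (2), we get
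$$\mathbb E_v\sum_r|L_rb(v)|^p\le C\zeta^{(p-2)/4}+4C^2\sqrt\zeta\le\varepsilon^{p+1}.$$
The lemma follows by Markov's inequality. ∎

Give an agent $i$ at the point $v$ the charge
$$\phi_i=\frac{1+\varepsilon-\sigma_ib(v)}2\ge0.$$
The charges sum to $n(1+\varepsilon-q)/2$. If $(i,j)$ is a crossing cube pair from $v$ to $v^r$, then
$$\phi_i+\phi_j=1+\varepsilon-\sigma_iL_rb(v).$$
By Lemma 5, this is at least $1$ for all but at most $\varepsilon|V|t^2=\varepsilon nt$ such pairs. Each index occurs in exactly $2k$ pairs of $\mathcal M$. Hence $\mathcal M$ contains at most $kn(1+\varepsilon-q)+\varepsilon nt$ cube pairs. Their similarity is at most
$$\frac{(1+\varepsilon)(1+\varepsilon-q)+\varepsilon}2\le\frac{1-q}2+\frac52\varepsilon.\tag{4}$$
Adding (3) and (4) gives $s(\mathcal M)\le1+4\varepsilon$. This proves the first assertion of Theorem 7.

For the second assertion, note that $(1+4\varepsilon)/(\frac32-6\varepsilon)<\frac23+9\varepsilon$ when $\varepsilon\le1/10$. The similarity of an algorithm's output never exceeds $\mathsf{SP}$. So in the completeness case, an algorithm with expected ratio $\frac23+10\varepsilon$ returns similarity above $1+4\varepsilon$ with probability at least $\varepsilon$. In the soundness case it never does. A constant number of repetitions would therefore distinguish the two cases with bounded error. ∎
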